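# Age-Dependent Slotted ALOHA with an Unknown Number of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold-ALOHA and its successors are tuned to the number of sources, $n$. We study what is possible when $n$ is unknown. The setting is an error-free collision channel with generate-at-will sources that count slots exactly and hear only their own acknowledgements. We construct a single rule, in which the transmission probability depends on the current age alone, whose Age of Information (AoI) is linear in $n$. For every $n$ and every initial state, almost surely all ages eventually stay below $14000n$. We do not bound how long this takes. The usual independence approximation predicts that no such rule exists. We also prove that every fixed rule of this kind has average AoI at least $(1-o(1))n$, twice that of round robin. Finally, we show that local memory removes this loss. One policy, again independent of $n$, attains expected AoI $n/2+O(n/\log n)$ for all sufficiently large $n$. It does so from any initial state, in time nearly linear in $n$ and in the initial counter values.

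**Index Terms:** Slotted ALOHA, threshold-ALOHA, Age of Information, unknown network size, self-stabilization.

## I. Introduction

The Age of Information [1] measures how stale a receiver's knowledge of a source is. In random access it can also drive the access decision, since a source can compute its age from its own acknowledgements (ACKs). Threshold-ALOHA [2] keeps a source silent up to age $\Gamma$ and then lets it transmit with probability $\tau$. Yavascan and Uysal [3] solved the resulting Markov chain and found the optimal AoI $1.4169n$, at $\Gamma=2.21n$ and $\tau=4.69/n$. They stressed that a source needs no state beyond its age and never listens to other sources' slots.

Both parameters depend on $n$, which a source that never listens cannot observe directly. It is not evident that an age-based rule can work at all without this number. To serve every network size, the rule must make attempts at every scale of age. In a large network, each delivery is then followed by order $\log n$ premature attempts. If these fell at independent positions, they would congest the channel.

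The analysis in [3] shows, however, that ages are not independent. We use this dependence. The rule below makes the sources place their premature attempts in common slots, which leaves other slots clear.

### A. Main Contributions

All results are for the model of Section II.

- We give an explicit age rule, independent of $n$, under which all ages are eventually below $14000n$, almost surely and from any initial state (Theorem 1). No convergence rate is claimed.
- We show that the independence approximation predicts superlinear AoI for every fixed age rule (Proposition 1). It can therefore be wrong even about the order of growth.
- We prove that every fixed age rule has average AoI at least $(1-o(1))n$ (Theorem 2).
- We give a policy with memory that does not know $n$ and attains the optimal scaling $n/2$ as $n\to\infty$. It recovers from an arbitrary state in time nearly linear in $n$ and the initial counters (Theorem 3).

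### B. Related Work

**Comparison to policies tuned to $n$.** Age-dependent access was analyzed under an independence approximation in [4]. The SAT policy [5] attains $en/2$ using collision feedback. The 1-persistent threshold policy [6], [7] and AFRA [9] settle into collision-free schedules with AoI close to $n/2$. SATA [8] does so in expected time $O(n\log n)$, using broadcast feedback and a known initial state. All of these choose their threshold from $n$.

**Comparison to learning protocols.** The adaptive scheme A-L-MAC [10] doubles and halves its schedule length using only its own outcomes. Stations need not agree on that length, and fairness is restored by sending several packets per access. ALOHA-QT [11] learns schedules by observing the channel. We know of no earlier linear AoI guarantee for a fixed age rule, or of a guarantee like Theorem 3.

| Policy | Needs $n$ | Listens | Average AoI |
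|---|---|---|---|
| Threshold-ALOHA [3] | yes | no | $1.4169n$ |
| SAT [5] | yes | yes | $en/2$ |
| SATA [8] | yes | yes | $(n+1)/2$ |
| 1-persistent [6], AFRA [9] | yes | no | about $n/2$ |
| Theorem 1 (age only) | no | no | at most $7000n$ |
| Theorem 3 (with memory) | no | no | $(1/2+o(1))n$ |

*Table I: Requirements and long-run AoI.*

Several ingredients have precedents. The need to attempt at every time scale is familiar from one-shot contention resolution [12], [13]. Residue classes of slots serve as separate channels in [14], where nodes listen. Keeping a successful slot, and proving convergence by reachability, appear in [6], [9], [10]. The register of Section IV is a sampled analogue of the controllers in [15], [16]. Signalling by deliberate collisions is used in [17].

Section II gives the model. Section III treats age rules and Section IV treats sources with memory. Sections V and VI discuss limitations and open questions.

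## II. System Model

There are $n$ identical sources and one access point. Slots are indexed by $t=0,1,\ldots$. Sources share slot boundaries and count slots exactly. They have no identifiers, common slot numbering or shared randomness. Every transmission carries a fresh sample and succeeds exactly when it is alone in its slot. A source learns only whether its own transmissions succeed.

The age $A_i[t]\ge1$ of source $i$ evolves as

$$A_i[t+1]=\begin{cases}1,& i\text{ succeeds in slot }t,\\ A_i[t]+1,&\text{otherwise.}\end{cases}$$

Write $\bar A[t]=\frac1n\sum_iA_i[t]$. The average AoI is the time average of $\bar A[t]$. Our upper bounds hold for its upper limit and our lower bounds for its lower limit. Since each slot has at most one success, every policy has $\bar A[t]\ge(n+1)/2$ for $t\ge n$.

## III. Problem Definition and Analysis

An **age rule** is a function $p:\{1,2,\ldots\}\to[0,1]$. In each slot, source $i$ transmits with probability $p(A_i[t])$, using a fresh independent coin. The age vector is then a Markov chain. We ask whether one fixed $p$ can have average AoI $O(n)$ for all $n$.

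### A. The Independence Approximation

This approximation lets every attempt succeed independently with some probability $\theta$. Put

$$S_\theta(a)=\prod_{b<a}(1-\theta p(b)),\qquad m(\theta)=\sum_aS_\theta(a).$$

The attempt rate is $\tau=1/(\theta m)$, and consistency requires $\theta=(1-\tau)^{n-1}$. The predicted AoI is $\sum_aaS_\theta(a)/m$.

**Proposition 1.** *For a fixed age rule, the predicted AoI is not $O(n)$ along any sequence $n\to\infty$.*

*Proof.* Suppose it is at most $Cn$. It is at least $m/2$, so the throughput $n/m=n\tau(1-\tau)^{n-1}$ lies in $[1/(2C),1]$. Hence $m\ge n$, and $\theta$ stays in a compact subinterval of $(0,1)$. Pass to a subsequence on which $\theta$ converges.

Any two sufficiently late values $\theta,\theta'$ satisfy $1-\theta'x\le(1-\theta x)^{2/3}$ for all $x\in[0,1]$. Thus $S_{\theta'}\le S_\theta^{2/3}$. Fix such a $\theta$. Its predicted AoI is finite and $S_\theta$ is nonincreasing, so $S_\theta(a)=O(a^{-2})$. Then $m(\theta')$ is bounded, which contradicts $m\ge n$. ∎

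### B. A Multi-Threshold Rule and Its Locked States

Put $P_k=100^k$ and $\Gamma_k=7P_k$ for $k\ge1$, and $g_k=3P_{k-1}/20$ for $k\ge2$. The rule $p^*$ has three kinds of ages.

- **Forced ages** have $p^*(a)=1$. They are the thresholds $\Gamma_k$ and, for $k\ge2$, the ages
$$iP_k+b+lg_k,\qquad (i,b)\in\{(2,2),(3,1),(5,2),(6,1)\},\quad 0\le l\le330.\tag{1}$$
- **Optional ages** are the non-multiples of 3 in the intervals $(\Gamma_k,7\Gamma_k]$. We call this interval **window $k$**. Here $p^*(a)=1/2$ if $a\le\Gamma_k+k$, and $p^*(a)=1/a$ otherwise.
- All other ages have $p^*(a)=0$.

Windows contain no forced ages. Consecutive forced ages above $\Gamma_j$ are at least $g_{j+1}$ apart.

A source of age $a$ in slot $t$ was **born** in slot $t-a$. Its **class** is $(t-a)\bmod3$. The **residue** of slot $t$ is $t\bmod3$. Every forced age is $1$ modulo 3. So a source of class $r$ never transmits on residue $r$, and its forced attempts fall on residue $r+1$.

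Given $n$, let $k\ge1$ be least with $n\le P_k$, and write $P=P_k$. If $k=1$, call a state **locked** when the ages are distinct and at most $\Gamma_1$.

If $k\ge2$, write $n=7s+s'$ with $0\le s'\le6$, and let $c=\lfloor s/2\rfloor$. Define the $n$-element set

$$\mathcal B=\{iP+3x:\ 0\le i\le6,\ 0\le x\le s,\ \text{and } (x\ne c\text{ or }i<s')\}.$$

We call $i$ the **train** and $x$ the **position**. A state is **locked** when all ages are at most $7P$ and the birth slots, modulo $7P$, form a translate of $\mathcal B$.

**Lemma 1.** *A locked state is always followed by a locked state.*

*Proof.* For $k=1$, sources transmit only at age $\Gamma_1$, and they do so one at a time.

Let $k\ge2$ and $g=g_k$. Shift time so that the translate is $\mathcal B$ itself. Call $t\bmod P$ the offset of slot $t$, and set

$$\mathcal C=\{o:\ 1\le o\le330g+3s+2,\ 3\nmid o\}.$$

Since $330g=0.495P$ and $3s\le3P/7$, all elements of $\mathcal C$ are below $P$.

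*(i) Every attempt at an age below $7P$ has its offset in $\mathcal C$.* Such an age is either a non-multiple of 3 that is at most $7\Gamma_{k-1}=0.49P$, or is congruent to some $b+lg$ modulo $P$. Adding $3x$ gives an element of $\mathcal C$ in both cases.

*(ii) Every slot with offset in $\mathcal C$ contains two forced attempts at ages (1).* We have $g/3=P_{k-1}/20\le\lfloor n/14\rfloor=c$. So the offset can be written as $b+lg+3x$ with $b\in\{1,2\}$, $0\le l\le330$ and $0\le x\le s$. If $x=c$, change $l$ by one and $x$ by $g/3$ in the opposite direction. We may therefore take $x\ne c$. The seven sources at position $x$ have ages $iP+b+lg$ for $0\le i\le6$. Two of these ages appear in (1).

By (i) and (ii), all attempts below age $7P$ fail. A source of age $7P$ transmits at an offset $3x\notin\mathcal C$, and no other source has that age. It succeeds, and its birth slot is unchanged modulo $7P$. ∎

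### C. Recurrent Classes

Let $j\ge1$ be least with $P_j\ge20n$. Then $j\ge k$, $g_{j+1}\ge3n$ and $\Gamma_j<14000n$.

Every finite sequence of decisions at optional ages has positive probability. We may thus prove reachability by prescribing these decisions. Optional attempts are declined unless stated otherwise.

A source of class $r$ inside a window can act as a **guard**. It transmits in each slot of residue other than $r$ that contains a forced attempt. The guard itself never succeeds in this way. Other sources can succeed only on residue $r$. They then belong to class $r$, and all their later forced attempts are blocked.

Call a state **gathered** if, for some $j'\ge j$, its largest age lies in $(\Gamma_{j'},2\Gamma_{j'}]$.

**Lemma 2.** *A locked state is reachable from every gathered state.*

*Proof.* Write $\Gamma=\Gamma_{j'}$. Let an oldest source be the guard, and let $r$ be its class.

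First wait $\Gamma$ slots. Every source is now in window $j'$ or in class $r$, so residue $r$ has no forced attempts. Let the sources outside class $r$ succeed in consecutive slots of residue $r$. Wait another $\Gamma$ slots. All sources are now in class $r$ and in the window. If $k=1$, let them succeed one at a time within $3n\le300$ slots, which gives a locked state.

For $k\ge2$, assign the sources to the elements of $\mathcal B$, giving the guard the second largest. Select the sources of trains 1 and 4 and the source with the largest element. Let them succeed in consecutive slots of residue $r+1$. Their subsequent forced attempts fall on residue $r+2$ and are blocked. After $\Gamma$ more slots, all sources are in the window again.

Take the next slot $t_0$ of residue $r+2$. Let the source assigned to $\beta\in\mathcal B$ transmit in slot $t_0+\beta$. This slot has residue $r$ for trains 1 and 4, residue $r+1$ for trains 2 and 5, and residue $r+2$ otherwise. Each source is therefore allowed to transmit there. By (i), the sources already placed do not interfere.

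We must also keep the sources already placed from succeeding again. The last two sources to be placed have different classes, so together they can block every forced attempt. Only the two slots between their placements remain. These have offsets in $\mathcal C$. The colliding sources given by (ii) do not include the last source, whose age in the locked pattern would be $7P-2$ or $7P-1$. They have thus been placed already, and both slots are collisions.

The final state is locked. No age exceeded $6\Gamma+6n+2\le7\Gamma$, so every prescribed attempt was made inside the window. ∎

**Lemma 3.** *In every recurrent class, all ages are at most $\Gamma_j$.*

*Proof.* Let $\mathcal R$ be a recurrent class. By Lemmas 1 and 2, if it contained a gathered state then all its states would be locked. Locked states have ages at most $\Gamma_k\le\Gamma_j$, so they are not gathered. Hence $\mathcal R$ has no gathered state.

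The largest age grows by at most one per slot. If it were unbounded on $\mathcal R$, it would take a value $\Gamma_{j'}+1$ with $j'\ge j$. So **ages are bounded on $\mathcal R$**.

Write $\Gamma=\Gamma_j$, and suppose that some age in $\mathcal R$ exceeds $\Gamma$. By recurrence there is a state $\omega\in\mathcal R$ in which some source has age $\Gamma+1$. For $n=1$ this state is gathered, so let $n\ge2$. Call a state **paired** if one source has age in $(\Gamma,2\Gamma]$ and another has age at most $2\Gamma$.

*Case 1: $\mathcal R$ contains a paired state.* For $n=2$ it is gathered, so let $n\ge3$. Denote the two sources by $v$ and $v'$. Let $v$, the one with age in $(\Gamma,2\Gamma]$, be the guard, and let $r$ be its class. We show that the two can maintain a guard of class $r$ forever.

After $\Gamma$ guarded slots, each of the other sources is in class $r$ or is older than $\Gamma$. From then on it makes at most one forced attempt on residues $r$ and $r+2$ in any $3n\le g_{j+1}$ consecutive slots. So whenever $v$ and $v'$ are both in the window, each of these two residues has a slot without forced attempts within $3n$ slots.

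One round of the relay runs as follows.

1. Wait $\Gamma$ slots. Now $v'$ has been reborn in class $r$, or it is in the window.
2. If $v'$ is in the window and in class $r$, let it succeed on residue $r+2$. Wait until it either succeeds again, necessarily on residue $r$, or re-enters the window.
3. If $v'$ is in the window and outside class $r$, let it succeed on residue $r$.
4. By now $v'$ has been reborn in class $r$ during this round. When it reaches age $\Gamma+1$, let $v$ succeed on residue $r+2$.

The age of $v$ stays at most $5\Gamma+9n+1\le7\Gamma$. The round ends in a paired state in which $v'$ is a guard of class $r$. Repeating the round, any third source succeeds at most once. Its age is unbounded, a contradiction.

*Case 2: $\mathcal R$ contains no paired state.* In $\omega$, one source $v$ has age $\Gamma+1$ and all others are older than $2\Gamma$.

No state of $\mathcal R$ has two ages at most $2\Gamma$. Indeed, both would have to be at most $\Gamma$. On a path to $\omega$, the first state in which either exceeds $\Gamma$ would then be paired.

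Start from $\omega$. While $v$ has age at most $2\Gamma$, all others are older than $2\Gamma$, and each makes at most one forced attempt in $3n$ slots. Whenever $v$ enters the window, we can therefore let it succeed within $3n$ slots. Its age never exceeds $2\Gamma$, so no other source is ever reborn. This again contradicts boundedness. ∎

**Lemma 4.** *From any initial state, the chain almost surely enters a recurrent class.*

*Proof.* The gaps between forced ages tend to infinity. Fix a multiple $B$ of 3 such that any $B$ consecutive integers contain fewer than $B/(3n)$ forced ages.

Suppose the next $B$ ages of a source $v$ lie in $(\Gamma_l,\Gamma_l+l]$. With probability at least $2^{-nB}$, it uses every optional attempt until it succeeds, while all other sources decline theirs. If $v$ did not succeed in these $B$ slots, each other source would succeed at most once. Together they would make fewer than $2B/3$ forced attempts, too few to block the $2B/3$ attempts of $v$. So $v$ succeeds.

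Whatever the past, a source entering window $l$ thus passes through it with probability at most

$$\varepsilon_l=(1-2^{-nB})^{\lfloor l/B\rfloor},$$

which tends to 0. In particular, every source eventually succeeds. A newborn source exceeds age $\Gamma_{l+1}$ with probability at most $\varepsilon_1\cdots\varepsilon_l$, which decays faster than any exponential in $l$.

It follows that there is a summable sequence $\pi(a)$ with $\Pr(A_i[t]=a)\le\pi(a)$ for $a\le t$. The laws of the age vector are therefore tight. Each transient state has probability tending to 0, so the probability of having entered a recurrent class tends to 1. ∎

### D. Steady-State AoI for Every Network Size

**Theorem 1.** *Under the age rule $p^*$, for every $n\ge1$ and every initial age vector, there is almost surely a finite time after which all ages are below $14000n$. The average AoI is almost surely at most $7000n$. In steady state, a source makes $O(\log^2(n+1))$ transmissions per delivery in expectation.*

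*Proof.* By Lemmas 3 and 4, all ages are eventually at most $\Gamma_j<14000n$. Their time average is then at most $(\Gamma_j+1)/2\le7000n$. The expected number of attempts per delivery is at most $\sum_{a\le\Gamma_j}p^*(a)=O(j^2)$. ∎

### E. A Lower Bound for Fixed Age Rules

An age rule tuned to $n$ can reach round robin [6]. A fixed rule loses at least a factor of two.

**Theorem 2.** *Fix an age rule $p$ and $\varepsilon>0$. For all sufficiently large $n$ and every initial state, the average AoI is almost surely at least $(1-\varepsilon)n$.*

*Proof.* Suppose first that $\sum_ap(a)<\infty$. Choose $R$ with $\sum_{a>R}p(a)\le1/2$, and let $n>R$. At every time $t\ge R$ some source is older than $R$. With conditional probability at least $1/2$ it never transmits again. By Lévy's zero–one law, almost surely some source is eventually silent forever. The average AoI is then infinite.

Otherwise, choose $R$ so that $\mu=\sum_{a\le R}p(a)$ is large. For every integer $s$, draw independent coins $\xi_{s,a}$ with means $p(a)$. A source that succeeds in slot $s$ uses these coins until its next success. Form a graph on the integers by joining $s$ to $s+a$ whenever $a\le R$ and $\xi_{s,a}=1$.

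Call a success in slot $s$ **long** if its source has no success in $(s,s+R]$. If $s$ is long and joined to $s+a$, then slot $s+a$ is a collision. So the set $I$ of long successes in the first $T$ slots is independent in the graph.

Degrees have mean $2\mu$ and variance at most $2\mu$, and they form a stationary sequence with finite-range dependence. By the strong law,

$$2\mu|I|\le\sum_{s\in I}\deg s+\sum_{0\le s<T}|\deg s-2\mu|\le T\mu+T\sqrt{2\mu}+o(T).$$

Here the first sum is at most the number of edges meeting the first $T$ slots, because $I$ is independent.

Cut each source's time axis after each of its successes. The pieces that follow successes which are not long have total length at most $RT$. The other pieces number at most $|I|+n$ and have total length at least $(n-R)T$. A piece of length $\ell$ contributes at least $\ell^2/2$ to the summed age. By Cauchy–Schwarz, the average AoI is at least

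$$\frac{(n-R)^2}{n\,(1+\sqrt{2/\mu})}.$$

Take $R$ large, and then $n$. ∎

The constant 1 in this statement cannot be raised. Take odd numbers $Q_k$ with $Q_k/Q_{k-1}\to\infty$, and put $d_k=5Q_{k-1}$. Let a source transmit exactly at the ages $5Q_k$, $2Q_k+d$ and $4Q_k+d$, for $d\in\{1,d_k\}$. For large $k$, start with births at $iQ_k+2x$, where $0\le i\le4$ and $0\le x<(Q_k-d_k)/2$. As in Lemma 1, every odd offset below $Q_k$ is a collision, and all premature attempts have odd offsets. Each source has period $5Q_k$, so for these sizes and initial states the average AoI is $(1+o(1))n$.

## IV. Extension to Sources with Memory

We now allow a source to keep a fixed number of counters. It still hears only its own ACKs.

### A. The Policy

Each source has a real **register** $u\ge u_0=e^{200}$ and a **digit** $d\in\{0,1,2\}$. With $h=\ln u$, define

$$\Gamma(u)=u/h^{30},\quad w(u)=h^2\Gamma(u),\quad \rho(u)=\frac1{1+w(u)},\quad D(u)=\lceil h^6\Gamma(u)\rceil.$$

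Let $\kappa(u)=\lfloor\ln^3\Gamma(u)\rfloor$, and let $\kappa'$ be the integer within distance 1 of $\kappa(u)$ that equals $d$ modulo 3. The source's **period** is $L=\lceil\exp(\kappa'^{1/3})\rceil$. Thus $L=\Gamma(u)(1+O(h^{-2}))$ and $L\ge\Gamma(u)/2$.

A **burst** is a run of transmissions in consecutive slots. It is either a beacon or a jam, as defined below.

1. **Seat.** A seated source transmits once at least $L$ slots have passed since it took or last used its seat. It gives up the seat when its age is at least $D(u)$, or when it starts a burst. An unseated source outside a burst takes a seat in the slot of its next ACK.
2. **Decoding.** On taking a seat, the source sets $d=0$, 1 or 2 according as its age is below $4D(u)$, in $[4D(u),16D(u))$, or larger. It skips this step at the first ACK after its own burst.
3. **Probe.** In each slot the source also transmits with probability $\rho(u)$. Put $Y=1$ if this probe succeeds and the source had no seat or burst transmission in that slot, and $Y=0$ otherwise. After every slot,
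$$u\leftarrow\max\{u_0,\ u+1/h-w(u)Y\}.$$
4. **Beacon.** After each slot, a source outside a burst starts a beacon with probability $1/(h^{18}\Gamma(u)^2)$. It sets $d=\kappa(u)\bmod3$ and transmits for $2\cdot4^dD(u)$ slots.
5. **Jam.** The last $m=\lceil\Gamma\rceil$ slots of a beacon are its **census**, with $\Gamma$ and $h$ taken at the beacon's start. Suppose the sender fails in more than a fraction $(1-\frac1{2h})/h^2$ of them, but never $\sqrt m$ times in a row. It then continues with a jam of $\lceil u\ln^4u\rceil$ slots.

Probes bring the registers close together. Beacons turn approximate agreement into a common period. Jams end overload by raising all registers.

### B. Agreement Without Listening

Let $\mathcal F_t$ be the history before slot $t$. It determines all seat and burst transmissions in that slot. Let $q[t]$ be the conditional probability that slot $t$ is idle. Since $w\rho=1-\rho$,

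$$\mathbb E\big[w(u_i[t])Y_i[t]\mid\mathcal F_t\big]=q[t]\qquad\text{for every }i.\tag{2}$$

So all sources estimate the same signal without bias, whatever their states. We compare them with the reference process

$$\bar u[0]=u_0,\qquad\bar u[t+1]=\max\{u_0,\ \bar u[t]+1/\ln\bar u[t]-q[t]\}.$$

From here on, $n$ is sufficiently large. Define $u_*$ by $\Gamma(u_*)=n$, and put $\lambda=\ln u_*$. Then $u_*=n\lambda^{30}$ and $\lambda\sim\ln n$. Let $Z[t]$ be the largest register or remaining burst length at time $t$.

Lemmas 5–7 assume $Z[0]\le z$, where $z\ge z_0:=u_*\lambda^5$. They use the notation

$$H=\ln z,\qquad V=zH^4,\qquad\delta=z/H^8,\qquad T=\lceil zH^7\rceil.$$

"With high probability" (w.h.p.) means with probability at least $1-e^{-cH^2}$, for an absolute constant $c>0$.

**Lemma 5.** *Let $\zeta$ be the first time that a register or $\bar u$ exceeds $V$. W.h.p., for all $i$ and all $t\le\min(\zeta,z^3)$, we have $|u_i[t]-\bar u[t]|\le2z$. If also $t\ge T$, the bound is $2\delta$.*

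*Proof.* Put $e_t=u_i[t]-\bar u[t]$, $W=w(V)$ and $\eta=1/(V\ln^2V)$. On $[u_0,V]$, the map $u\mapsto u+1/\ln u$ has derivative in $[0,1-\eta]$. Taking the maximum with $u_0$ does not increase distances.

By (2), the noise $wY-q$ has conditional mean zero. Before $\zeta$, its absolute value and conditional variance are at most $W$. For $0\le\theta\le1/W$ and $t<\zeta$, this gives

$$\mathbb E[\cosh(\theta e_{t+1})\mid\mathcal F_t]\le e^{\theta^2W}\cosh((1-\eta)\theta e_t).$$

Iterating,

$$\mathbb E[\cosh(\theta e_t);\ \zeta\ge t]\le\exp(\theta ze^{-\eta t}+\theta^2W/\eta).$$

Choose $\theta=\eta\delta/(2W)$. Markov's inequality yields

$$\Pr\big(|e_t|\ge ze^{-\eta t}+\delta,\ \zeta\ge t\big)\le2e^{-\eta\delta^2/(4W)}\le2e^{-H^2/8}.$$

Finally, $\eta T\ge H/2$, so $ze^{-\eta T}\le\delta$. Take a union bound over $i$ and $t$. ∎

### C. Average AoI in the Large Network Limit

**Lemma 6.** *W.h.p., $\zeta>z^3$, and $Z[t]\le z/2$ for all $t\in[3T,z^3]$.*

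*Proof.* See Appendix A.

**Lemma 7.** *Let $z=z_0$ and $S=\lceil\lambda^{25}n\rceil$. There is an event $\mathcal G$, holding w.h.p., such that*

$$\mathbb E[\bar A[8T];\ \mathcal G]\le n/2+O(n/\lambda).$$

*On $\mathcal G$, the $S$ slots before time $8T$ contain at most $(1-\frac1{2\lambda})S$ transmissions.*

*Proof.* See Appendix B.

**Theorem 3.** *There are absolute constants $n_0$ and $C$ with the following property. Let $n\ge n_0$ sources run the policy above from an arbitrary state. Let $N$ be the largest of $n$, the initial registers, the initial ages and the initial remaining burst lengths. Then*

$$\mathbb E\,\bar A[t]\le\frac n2+\frac{Cn}{\ln n}\qquad\text{for every }t\ge N\ln^{43}N.$$

*In the long run, the expected number of transmitting sources per slot is below one.*

*Proof.* Put $z_k=2^kz_0$. Let $T_k$ and $\epsilon_k=e^{-c\ln^2z_k}$ be the corresponding time and error probability. Note that $T_0=O(n\ln^{42}n)$.

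Set $s_0=t-8T_0$ and $s_k=s_{k-1}-3T_k$. Let $K$ be largest with $s_K\ge0$. The lower bound on $t$ gives $K\ge1$. Since $t=O(T_K)$, it also gives $z_K\ge N$. Moreover, $s_{K-1}\in[3T_K,z_K^3]$.

Apply Lemma 6 from time 0, and then from $s_{K-1},s_{K-2},\ldots$ in turn. For $0\le k<K$ we obtain

$$\Pr(Z[s_k]>z_k)\le\sum_{l>k}\epsilon_l,\qquad\Pr(Z[t]>z_k)\le\sum_{l\ge k}\epsilon_l.$$

The second bound follows from the first because $t-s_k\in[3T_k,z_k^3]$. Now apply Lemma 7 from time $s_0$. It gives the asserted bound outside an event of probability $O(\epsilon_0)$.

To control that event, note that a register gains $1/\ln u$ in every slot without an ACK. Thus $\min(A_i[t]-1,t)\le u_i[t]\ln u_i[t]$. Also $A_i[t]\le N+t\le2t$. Together these give $A_i[t]\le\min(Z[t]^2,z_K^2)$. The exceptional event therefore contributes at most

$$O(z_0^2\epsilon_0)+\sum_{k<K}z_{k+1}^2\sum_{l\ge k}\epsilon_l=o(1).$$

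The transmission count follows from the second part of Lemma 7, since $n\epsilon_0=o(1/\lambda)$. ∎

## V. Discussion

For unknown $n$, the best growth rate of a fixed age rule is $\Theta(n)$. By Theorems 2 and 3, memory is worth at least a factor of two in large networks. When $n$ is known, an age rule already reaches round robin, so this gap is caused by not knowing $n$.

These results establish what is possible and are not tuned designs. The proof of Theorem 1 uses very unlikely sequences of decisions and gives no useful convergence time. In Theorem 3, both $n_0$ and the polylogarithmic factor are far beyond practical values. Both constructions assume an error-free channel and exact slot counting.

## VI. Conclusion and Future Directions

On the error-free collision channel, age alone is enough state for order-optimal long-run freshness in a network of unknown size. With a few more counters, the same feedback gives the round-robin AoI asymptotically, from any initial state.

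Three questions remain open. The best constant for a fixed age rule over all $n$ is only known to lie between 1 and 7000. It is not known whether such a rule can reach linear AoI in polynomial time. It is also not known whether it can keep linear AoI when packets are erased.

## Appendix A: Proof of Lemma 6

We use three standard martingale bounds. Let $X_t\in[0,b]$ be adapted, with conditional means $\mu_t$. On a fixed interval of $\ell$ steps, each of the following events has probability at most $2e^{-y}$:

- **(C1)** $\sum X_t\ge2\sum\mu_t+by$.
- **(C2)** The $X_t$ are indicators, all of them vanish, and $\sum\mu_t\ge y$.
- **(C3)** $|\sum(X_t-\mu_t)|\ge b\sqrt{2\ell y}$.

We take $y$ of order $H^2$, with a union bound over all sources and all intervals up to $z^3$. Beacon coins are exposed one source at a time. We work on the event of Lemma 5 and before time $\zeta$. A beacon started after time 0 then has length $O(z/H^{20})$.

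**The census.** Consider a beacon started after time 0 with register $u\ge\delta$, and put $h=\ln u$. Suppose all registers stay in $[0.8u,1.25u]$ while it lasts. No other source receives an ACK, so all have given up their seats before the census.

A burst that begins during the census is longer than $m$. Other bursts therefore cover only a prefix and a suffix of the census. If there is no run of $\sqrt m$ failures, they cause fewer than $2\sqrt m$ failures.

The remaining failures come from probes. By (C3), the number of census slots probed by another source is within $H\sqrt m$ of the sum of its conditional means. Since $m\ge z/H^{38}$, a jam can follow only if

$$h^2\sum_j\rho(u_j)\ge1-\frac1{2h}-h^{-5}\quad\text{in some census slot.}\tag{3}$$

If no other burst overlaps the beacon, the failure fraction of its sender $i$ is within $h^{-7}$ of the census average of

$$1-\prod_{j\ne i}(1-\rho(u_j)).\tag{4}$$

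**High times.** Let $(E,t_0)$ be either $(2z,0)$ or $(2\delta,T)$. In both cases $|u_i-\bar u|\le E$ from time $t_0$ on. Put $U=10(E+u_*)\le30z$. Call a time $t\ge t_0$ **high** if $\bar u[t]\ge U$.

At a high time, all registers lie in $[0.9\bar u,1.1\bar u]$ and satisfy $\Gamma(u_i)\ge8n$. By (3), a beacon lying wholly in high times is not followed by a jam.

Any other beacon started after $t_0$ has a slot in which its sender's register is at most $1.1U$. A jam following it is therefore shorter than $2UH^4$. When $E=2z$, the same bound covers the bursts in progress at time 0 and any jams that follow them. So every jam is shorter than $60zH^4$. When $E=2\delta$, it follows that from time $2T$ on all jams are shorter than $2UH^4$.

Let $[s,t]$ consist of high times, with $s\ge2T$ in the second case. All jams and initial bursts are over by time $s+3UH^4$. Consider any $\ell$ consecutive slots of the interval after that.

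- Periods are at least $4n$, so there are at most $\ell/4+n$ seat transmissions.
- The total probe probability in each slot is $o(1)$.
- By (C1), beacons occupy $o(\ell)+O(z/H^{18})$ slots.

Hence $\sum q\ge\ell/2-\delta$ over these slots, and

$$\bar u[t]\le\bar u[s]+\frac{3UH^4}{\ln U}+\delta-\frac13\,(t-s-3UH^4)^+.\tag{5}$$

Take $E=2z$. Each maximal high interval begins with $\bar u\le U+1$. By (5), $\bar u$ and all registers are $O(zH^3)$, which is below $V$. Thus $\zeta>z^3$.

Now take $E=2\delta$. By (5), a high interval in progress at time $2T$ ends before $3T$. Later ones begin with $\bar u\le U+1$. From time $3T$ on, therefore,

$$Z[t]=O(UH^4)=O(z/H^4+u_*H^4)\le z/2.\qquad∎$$

## Appendix B: Proof of Lemma 7

Here $H\sim\lambda$. We work from time $3T$ on, on the events of Lemmas 5 and 6. The event $\mathcal G$ is their intersection with the concentration events used below. We have $|u_i-\bar u|\le2u_*/\lambda^3$, and every beacon has length $O(\lambda^{15}n)$.

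Define the **slack** $\sigma=1-n/\Gamma(\bar u)$, and put

$$G=\lceil\lambda^5n\rceil,\qquad M=\lceil100\lambda^6n\rceil,\qquad B=\lceil\lambda^{18}n\rceil.$$

A **block** is an interval of $S$ slots. If $\bar u\ge u_*/2$ at its start, then $\sigma$ changes by $O(\lambda^{-5})$ during it. All registers at all its times agree within a factor $1+O(\lambda^{-3})$. With $h$ the logarithm of any of them,

$$h^2\sum_j\rho(u_j)=1-\sigma+O(\lambda^{-3}).\tag{6}$$

By (3), a beacon during which $\sigma\ge0.6/\lambda$ is not followed by a jam.

**Step 1: a lower bound on the idle fraction.** Consider a block without jams and with $\sigma\ge0$. Seat transmissions occupy a fraction at most $1-\sigma+O(\lambda^{-2})$ of it. The total probe probability is $O(\lambda^{-2})$. By (C1), beacons occupy a fraction $O(\lambda^{-8})$. So

$$\text{the block average of }q\text{ is at least }\sigma-O(\lambda^{-2}).\tag{7}$$

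**Step 2: seats are distinct most of the time.** Consider a block without jams that starts with $\sigma\in[0.4/\lambda,2/\lambda]$. All periods are at least $n(1+\frac1{3\lambda})$.

In any $G$ consecutive slots without bursts, at least $G/(4\lambda)$ have no seat transmission. For each source, the conditional probabilities of a successful probe in these slots sum to at least $\lambda^2/16$. By (C2), every source receives an ACK in every such stretch.

Call a slot **settled** if the latest beacon began at least $M$ slots earlier, at least $M$ slots after the preceding beacon, and at least $B$ slots into the block. Simultaneous beacons count as zero slots apart. Beacons started in the block last at most $33\lambda^6n$ slots. So this latest beacon is preceded and followed by $G$ slots without bursts.

Every other source gives up its seat during the beacon. At its next ACK, its age exceeds the beacon's length by at most $2G+1=o(D)$. It therefore decodes the sender's digit. Throughout the block, all values of $\kappa$ are within 1 of the sender's value at the beacon's start. All sources consequently use the same period $L$.

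Each source takes its seat in a slot where it transmitted alone, so the seats are distinct modulo $L$. They are kept until the next beacon, because ages stay below $D$.

Beacons start at a total conditional rate of at most $2/B$ per slot. The rate is at least $1/(2B)$ when no burst is in progress. By (C1) and (C2), the following hold.

- Any $\lambda^2B$ consecutive slots of the block contain a beacon start.
- Any $B$ consecutive slots contain $O(\lambda^2)$ starts, and the block contains $O(\lambda^7)$.
- Only $O(\lambda^2)$ starts are within $M$ slots of the previous one. Indeed, the conditional probabilities of such starts sum to $O(\lambda^7M/B)=o(1)$.

The number of unsettled slots is thus $O(\lambda^4B+\lambda^7M)=O(S/\lambda^3)$. Among any $L$ consecutive settled slots, exactly $n$ have a seat transmission. So

$$\text{the block average of }q\text{ equals }\sigma+O(\lambda^{-2}).\tag{8}$$

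If also $\sigma\le0.9/\lambda$, then $\bar u$ gains at least $S/(20\lambda)$ over the block.

**Step 3: the slack reaches $0.9/\lambda$ by time $5T$.** Define $u_-$ by $w(u_-)=n/(2\ln\lambda)$. Then $u_-\sim u_*/(2\lambda^2\ln\lambda)$, so $\delta=o(u_-)$. When $\bar u\le u_-$, probes alone make $q\le\lambda^{-3/2}$, and $\bar u$ gains at least $1/(2\lambda)$ per slot. Hence $\bar u\ge u_--1$ from time $4T$ on.

Suppose that $\sigma<0.9/\lambda$ throughout $[4T,5T]$. A jam started in the first three quarters of this interval would raise $\bar u$ by at least $u_-\lambda^3/2>2u_*$, which is impossible. Jams in progress at time $4T$ end within $z$ slots. The middle half of the interval therefore has no jams.

Suppose further that $\sigma<0.4/\lambda$ throughout the second quarter. All values $\Gamma(u_i)$ then lie in $[n/\lambda^3,2n]$, and beacons last at most $M$ slots. They start at total rate $O(\lambda^{-12}/n)$, and at rate $\Omega(1/B)$ when no burst is in progress.

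In each interval of $B$ slots, the following event has conditional probability bounded away from zero: no beacon starts in the first $M$ slots, one starts in the first half, and no other starts while it lasts. Here we count an exit from the assumed conditions as an occurrence. By (C2), some beacon in the second quarter overlaps no other burst.

During that beacon, $h^2\sum_j\rho(u_j)\ge1-0.41/\lambda$. This follows from (6) if $\bar u\ge u_*/2$, and otherwise the left side exceeds $3/2$. By (4) and the bound $1-\prod(1-\rho_j)\ge1-e^{-\sum\rho_j}$, the failure fraction exceeds the jam threshold. Also, $\bar u\ge u_--1$ gives each census slot a success probability of at least $\lambda^{-3}$. By (C2) there is no run of $\sqrt m$ failures. A jam follows, a contradiction.

So $\sigma\ge0.4/\lambda$ at some time in the second quarter. By (8), $\bar u$ then gains at least $S/(20\lambda)$ in each block until the end of the third quarter. As $T/\lambda$ is much larger than $u_*$, this contradicts $\sigma<0.9/\lambda$.

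**Step 4: the slack stays near $1/\lambda$.** After reaching $0.9/\lambda$, the slack never falls to $0.7/\lambda$. Otherwise, take the last slot with $\sigma\ge0.8/\lambda$ before the first such fall. In that slot $\bar u$ decreases, so no burst is in progress.

During the block starting there, $\sigma=0.8/\lambda+O(\lambda^{-5})$. The fall has thus not yet happened, and no jam starts. By (8), the block ends with $\sigma>0.8/\lambda$. This contradicts the choice of the slot.

Consequently, no later beacon is followed by a jam, and all jams are over by time $6T$. By (7), each subsequent block that starts with $\sigma\ge1.1/\lambda$ lowers $\bar u$ by at least $S/(20\lambda)$. Since $\bar u\le z$, we conclude that

$$0.7/\lambda\le\sigma\le1.2/\lambda\qquad\text{throughout }[7T,8T].$$

**Step 5: ages at time $t=8T$.** Step 2 applies to the block ending at $t$. Only $O(\lambda^2)$ beacons meet the last $\lambda^9n$ slots, so these slots include $G$ consecutive ones without a burst. All ages are therefore at most $\lambda^9n$ on $\mathcal G$.

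If $t$ is unsettled on $\mathcal G$, then either a beacon started in the last $M$ slots, or two started within $M$ slots of each other in the last $\lambda^2B+M$ slots. The rate bound $2/B$ and a union bound give this probability $O(\lambda^2M/B)=O(\lambda^{-10})$. Its contribution to the expected age is $O(n/\lambda)$.

Suppose $t$ is settled. The times since the sources last took or used their seats are distinct elements of $\{1,\ldots,L\}$. Their mean is at most

$$L-\frac{n-1}2=\frac n2+O(n/\lambda).$$

The age of source $i$ exceeds its own such time by at most $LF_i$, where $F_i$ counts its most recent consecutive failed seat transmissions. Only probes can cause these failures.

If $F_i\ge f$, then at least $f$ of the source's seat transmissions in the last $2fn$ slots were hit by probes. There are at most $2f+1$ such transmissions. They occur at predictable times, and each is hit with conditional probability $O(\lambda^{-2})$. The event that $\mathcal G$ holds, $t$ is settled and $F_i\ge f$ thus has probability at most $2^{2f+1}(C\lambda^{-2})^f$, for a constant $C$. Summing over $f$ adds $O(n/\lambda^2)$ to the expected age.

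Finally, the last block has at most $(1-0.6/\lambda)S$ seat transmissions. By (C1), it has $O(S/\lambda^2)$ probe and beacon transmissions. ∎
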